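\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Linf}{\mathcal{L}_{\infty}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Stability and Convergence for Higher Order Learning with Time-Varying Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher order learning algorithms can be kept stable under time-varying features by a suitable normalization. Gaudio, Gibson, Annaswamy, and Bolender showed this in two theorems, one for regression and one for adaptive control, each consisting of a Lyapunov inequality and four limits. This paper proves both theorems in full with one short argument. Regression is written as the adaptive control problem with zero time constant, all of the limits are reduced to the limit of one vector, and that limit is obtained from two monotone functions. The proof takes no second derivatives and quotes no convergence lemma. In adaptive control it also removes the assumption that the features have a bounded derivative.
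\end{abstract}

\section{Introduction}
\label{s:Introduction}

Online learning and adaptive control both adjust a parameter estimate while the data that drive it keep changing. In learning the quantity to be made small is a prediction error, which depends algebraically on the estimate. In control it is a tracking error, which depends on the estimate through a differential equation. For first order algorithms the analysis is classical in both cases: a Lyapunov function gives boundedness, and Barbalat's lemma gives convergence of the error \cite{Narendra2005}.

Algorithms with momentum need more care, since variation of the features can destabilize them. Gaudio, Gibson, Annaswamy, and Bolender \cite{Gaudio2019} combined the high-order tuners of \cite{Morse1992,Evesque2003} with the variational framework of \cite{Wibisono2016} to obtain second order algorithms that remain stable. Their main results, Theorems 1 and 2 of \cite{Gaudio2019}, treat regression and adaptive control in turn. Each proof bounds the derivative of a Lyapunov function, places four signals in $\mathcal{L}_2\cap\Linf$, bounds the derivatives of these signals, and applies a corollary of Barbalat's lemma to each. Two of the signals are themselves derivatives, so the algorithm must be differentiated along the way.

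This paper has two aims. The first is to replace the two proofs by one, through an error model that contains both problems. The second is to replace the signal-by-signal convergence argument by a single differential inequality. The Lyapunov function and the completion of the square are those of \cite{Gaudio2019}, and are dictated by the statement to be proved. The simplification lies in doing that computation once and in shortening what comes after it.

We first recall the two problems and merge them. We then state the theorem and compare its proof with the original. The complete proof is in Appendix \ref{ss:Proof}.

\section{Warmup: two error models and their algorithms}
\label{s:Warmup}

The notation is that of \cite{Gaudio2019}. The feature is $\phi(t)\in\mathbb{R}^N$, the unknown constant parameter is $\theta^*\in\mathbb{R}^N$, its estimate is $\theta(t)$, and $\tilde\theta=\theta-\theta^*$. Both algorithms use an auxiliary estimate $\vartheta(t)\in\mathbb{R}^N$, gains $\gamma,\beta,\mu>0$, and the normalizing signal $\N_t=1+\mu\norm{\phi}^2$.

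\subsection{Time-varying regression}

The output error and the higher order algorithm are
\begin{equation}\label{e:reg}
e_y=\tilde\theta^T\phi,\qquad
\dot\vartheta=-\gamma\phi e_y,\qquad
\dot\theta=-\beta(\theta-\vartheta)\N_t.
\end{equation}
The analysis in \cite{Gaudio2019} takes $\mu=2\gamma/\beta$.

\subsection{Model reference adaptive control and identification}

Let $A\in\mathbb{R}^{n\times n}$ be Hurwitz, let $b\in\mathbb{R}^n$, and let the symmetric positive definite matrices $P,Q$ satisfy $A^TP+PA=-Q$. The tracking error $e\in\mathbb{R}^n$ and the higher order algorithm obey
\begin{equation}\label{e:mrac}
\dot e=Ae+b\tilde\theta^T\phi,\qquad
\dot\vartheta=-\gamma\phi e^TPb,\qquad
\dot\theta=-\beta(\theta-\vartheta)\N_t.
\end{equation}
Here the analysis in \cite{Gaudio2019} takes $Q=2I$ and $\mu=2\gamma\norm{Pb}^2/\beta$.

\section{Derivation of a common error model}
\label{s:Derivation}

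Insert a time constant $\eps$ into the error equation of \eqref{e:mrac}:
\begin{equation}\label{e:common}
\frac{d}{dt}(\eps e)=Ae+b\tilde\theta^T\phi,\qquad
\dot\vartheta=-\gamma\phi e^TPb,\qquad
\dot\theta=-\beta(\theta-\vartheta)\N_t.
\end{equation}
Only the following two cases are considered.
\begin{itemize}
\item \emph{Adaptive control:} $\eps=1$, which is \eqref{e:mrac}.
\item \emph{Regression:} $\eps=0$, with the scalars $A=-1$, $b=P=1$, $Q=2$. The first equation of \eqref{e:common} then says that $e=\tilde\theta^T\phi=e_y$, and \eqref{e:common} is exactly \eqref{e:reg}.
\end{itemize}
In both cases $A^TP+PA=-Q$, and the gains chosen in \cite{Gaudio2019} give equality in
\begin{equation}\label{e:gains}
Q\succeq 2I,\qquad \mu\geq\frac{2\gamma}{\beta}\norm{Pb}^2.
\end{equation}

\section{Stability analysis and regret bounds}
\label{s:Stability}

Norms are Euclidean, and the conventions on signals and solutions are collected in Appendix \ref{s:Definitions}.

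\begin{theorem}[Time-varying regression and adaptive control]\label{th:main}
Consider either case of \eqref{e:common}, with gains satisfying \eqref{e:gains} and any initial condition. Then
\begin{equation}\label{e:V}
V=\frac1\gamma\norm{\vartheta-\theta^*}^2+\frac1\gamma\norm{\theta-\vartheta}^2+\eps e^TPe
\end{equation}
is a Lyapunov function, with
\begin{equation}\label{e:Vdot}
\dot V\leq-\frac{2\beta}{\gamma}\norm{\theta-\vartheta}^2-\norm{e}^2
-\big[\norm{e}-2\norm{Pb}\norm{\theta-\vartheta}\norm{\phi}\big]^2\leq0,
\end{equation}
and the signals $\vartheta-\theta^*$, $\theta-\vartheta$, and $\eps e$ belong to $\Linf$. Suppose further that $\phi\in\Linf$ and, in the regression case only, that $\dot\phi\in\Linf$. Then, as $t\to\infty$,
\begin{equation}\label{e:limits}
e\to0,\qquad\theta-\vartheta\to0,\qquad\dot\vartheta\to0,\qquad\dot{\tilde\theta}\to0.
\end{equation}
\end{theorem}

\begin{corollary}\label{c:regret}
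Under \eqref{e:gains}, the regret in either problem satisfies $\int_0^T\norm{e(\tau)}^2d\tau\leq V(0)$ for all $T\geq0$.
\end{corollary}

For $\eps=0$ we have $e=e_y$ and $\norm{Pb}=1$, and these statements give Theorem 1 and Corollary 1 of \cite{Gaudio2019}. For $\eps=1$ they give Theorem 2 and Corollary 2 of \cite{Gaudio2019}, without the assumption $\dot\phi\in\Linf$ made there for the last three limits. Theorem \ref{th:main} is proved in Appendix \ref{ss:Proof}. Corollary \ref{c:regret} follows on integrating $\norm{e}^2\leq-\dot V$ and using $V(T)\geq0$.

\section{Comparison of approaches}
\label{s:Comparison}

Table \ref{t:Comparison} lists what the two arguments use. The main saving comes from the vector $z=(e,\theta-\vartheta)$. For bounded features, the algorithm expresses $\dot\vartheta$ and $\dot\theta$ as linear functions of $z$ with bounded coefficients, so all of \eqref{e:limits} follows from $z\to0$. There is then no reason to study $\ddot\vartheta$ or $\ddot\theta$. In adaptive control these were the only places where $\dot\phi$ appeared, which explains why the shorter proof needs fewer assumptions.

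\begin{table}[ht]
\caption{Comparison of proofs for the two error models}
\label{t:Comparison}
\centering
\begin{tabular}{lcc}
\toprule
 & Appendices B.5 and B.6 of \cite{Gaudio2019} & This paper\\
\midrule
Lyapunov computations & two & one\\
Signals needing a limit argument & four in each model & one\\
Second derivatives estimated & $\ddot\vartheta,\ddot\theta$ in each model & none\\
Convergence lemma quoted & corollary of Barbalat's lemma & none\\
$\dot\phi\in\Linf$ assumed & in both models & in regression only\\
\bottomrule
\end{tabular}
\end{table}

The next two propositions account for what remains. They are proved in Appendix \ref{ss:Necessity} and are not used in the proof of Theorem \ref{th:main}. In \cite{Gaudio2019} the values of $\mu$ and $Q$ are fixed inside the proofs and do not appear in the statements. The first proposition shows that nothing is lost by making \eqref{e:gains} a hypothesis.

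\begin{prop}\label{p:gains}
If \eqref{e:Vdot} holds for every constant feature and every initial condition, then \eqref{e:gains} holds.
\end{prop}

\begin{prop}\label{p:Barbalat}
Let $\phi$ be scalar and continuous, with $\gamma\int_0^\infty\phi^2dt\leq1/4$. The solution of \eqref{e:reg} with $\mu=2\gamma/\beta$ and $\theta(0)=\vartheta(0)=\theta^*+1$ satisfies $|e_y(t)|\geq|\phi(t)|/2$ for all $t\geq0$.
\end{prop}

Every continuous scalar $\phi\in\mathcal{L}_2$ meets this hypothesis for small $\gamma$. The regression theorem therefore implies that a function in $\mathcal{L}_2\cap\Linf$ with bounded derivative tends to zero, which is the very corollary of Barbalat's lemma used in \cite{Gaudio2019}. Any proof of the theorem must thus do at least this much analysis. Ours does it in the single inequality \eqref{e:cube}. Taking for $\phi$ a square integrable train of pulses of unit height shows also that the assumption on $\dot\phi$ cannot simply be deleted for regression.

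\section{Conclusions and related work}
\label{s:Conclusion}

The stability, convergence, and regret guarantees of \cite{Gaudio2019} follow from the decay of $V$ and of $V$ plus a small multiple of $\norm{z}^3$. The same argument serves for the algebraic and the dynamical error model. In the latter it allows bounded features that jump or oscillate arbitrarily fast.

The individual tools are standard. Obtaining an algebraic equation by setting a time constant to zero is familiar from singular perturbation theory \cite{Kokotovic1986}. Differentiating the cube of a signal is the idea behind Tao's alternative to Barbalat's lemma \cite{Tao1997}, and a version for general powers appears in \cite[Lemma 6]{Farkas2016}. Treating all dissipated signals together is in the spirit of the LaSalle--Yoshizawa theorem \cite{Krstic1995}. That theorem could be quoted to get $z\to0$ for $\eps=1$ and bounded piecewise continuous features, though its usual proof rests on Barbalat's lemma. The contribution here is the arrangement of these tools into one self-contained proof of both theorems.

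Later work has extended the algorithms to a wider class of tuners \cite{Gaudio2021}, to nonlinear parameterizations \cite{Boffi}, to convex losses \cite{Moreu}, and to safety constraints \cite{Mirtaba}. Closest in aim to this paper is the analysis of Le and Teel \cite{LeTeel}. They write out the regression case of \eqref{e:Vdot} for all $\mu\geq2\gamma/\beta$ and then use a Matrosov theorem to prove uniform convergence of the parameters. Their conclusion is stronger and needs no bound on $\dot\phi$, but it requires persistent excitation, which is not assumed here or in \cite{Gaudio2019}.

\clearpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\medskip
\noindent\textbf{Organization of the appendix}

Appendix \ref{s:Definitions} fixes conventions. Appendix \ref{ss:Proof} proves the theorem, and Appendix \ref{ss:Necessity} proves the two supplementary propositions.

\section{Definitions}
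\label{s:Definitions}

Signals are defined on $[0,\infty)$. We write $\Linf$ for the bounded signals and $\mathcal{L}_2$ for the square integrable ones. The feature is measurable and locally bounded, and $\dot\phi\in\Linf$ means that it is Lipschitz. A feature generated in feedback is regarded as the signal it produces along the trajectory.

The state of \eqref{e:common} is $(\vartheta-\theta^*,\theta-\vartheta)$, together with $e$ when $\eps=1$. It obeys a linear equation with locally bounded coefficients, so it exists for all $t\geq0$ and is locally absolutely continuous. The symbols $\dot\vartheta$ and $\dot{\tilde\theta}=\dot\theta$ denote the right-hand sides in \eqref{e:common}. Other derivatives are understood almost everywhere; for continuous $\phi$ the state is $C^1$ and \eqref{e:Vdot} holds at every $t$. The function \eqref{e:V} is a fixed positive definite quadratic form in the state, so it is a Lyapunov function as soon as $\dot V\leq0$.

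\section{Stability analysis}

\subsection{Stability and convergence for both error models}
\label{ss:Proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\delta=\theta-\vartheta$, $s=e^TPb$, and $r=\norm{Pb}\norm{\delta}\norm{\phi}$.

\emph{Stability.} By \eqref{e:common} and $\vartheta-\theta^*=\tilde\theta-\delta$, the three terms of $V$ have the derivatives
\begin{equation*}
-2s\phi^T(\tilde\theta-\delta),\qquad
2s\phi^T\delta-\frac{2\beta}{\gamma}\N_t\norm{\delta}^2,\qquad
2s\phi^T\tilde\theta-e^TQe.
\end{equation*}
(For $\eps=0$ the last expression is $2e^2-2e^2=0$, and $e$ need not be differentiable.) Adding them, and then using $|s\phi^T\delta|\leq\norm{e}r$ and \eqref{e:gains}, gives
\begin{equation}\label{e:identity}
\dot V=-e^TQe+4s\phi^T\delta-\frac{2\beta}{\gamma}\N_t\norm{\delta}^2
\leq-2\norm{e}^2+4\norm{e}r-4r^2-\frac{2\beta}{\gamma}\norm{\delta}^2.
\end{equation}
This is \eqref{e:Vdot} with the square expanded. Hence $V\leq V(0)$, which bounds $\vartheta-\theta^*$, $\delta$, $\eps e$, and $\tilde\theta$.

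\emph{Reduction to one limit.} Now make the further assumptions on $\phi$, and let $z=(e,\delta)$. This vector is bounded in both cases, since $e=\tilde\theta^T\phi$ when $\eps=0$. By \eqref{e:common} there is a constant $K$ with
\begin{equation*}
\norm{\dot\vartheta}+\norm{\dot\theta}\leq K\norm{z},
\end{equation*}
so it suffices to prove $z\to0$. The same estimate bounds $\dot\theta$ and $\dot\delta$. Also $\dot e$ is bounded, being $Ae+b\tilde\theta^T\phi$ when $\eps=1$ and $\dot\theta^T\phi+\tilde\theta^T\dot\phi$ when $\eps=0$. Thus $z$ is Lipschitz, say $\norm{\dot z}\leq M$.

\emph{Convergence.} By \eqref{e:Vdot}, $\dot V\leq-c\norm{z}^2$ with $c=\min\{1,2\beta/\gamma\}$. Therefore
\begin{equation}\label{e:cube}
\frac{d}{dt}\left(3MV+c\norm{z}^3\right)\leq-3Mc\norm{z}^2+3c\norm{z}\,z^T\dot z\leq0.
\end{equation}
Both $V$ and $3MV+c\norm{z}^3$ are non-negative and non-increasing, so both converge, and hence so does $\norm{z}$. Its limit is zero, for otherwise $\dot V\leq-c\norm{z}^2$ would eventually make $V$ negative.
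\end{proof}

\subsection{Necessity of the gain conditions and of a limit argument}
\label{ss:Necessity}

\begin{proof}[Proof of Proposition \ref{p:gains}]
For a constant feature the solutions are smooth, so \eqref{e:Vdot} may be tested at $t=0$. The equality in \eqref{e:identity} does not use \eqref{e:gains}. Starting from $\delta=0$, it turns \eqref{e:Vdot} into $e^TQe\geq2\norm{e}^2$. For $\eps=1$ the vector $e$ is arbitrary, so $Q\succeq2I$; for $\eps=0$ we have $Q=2$ by definition. Next start from $\theta=\theta^*$, $e=0$, and $\delta\neq0$, with $\phi\neq0$, which is admissible in both cases. Then \eqref{e:Vdot} becomes
\begin{equation*}
\frac{2\beta\mu}{\gamma}\norm{\phi}^2\norm{\delta}^2\geq4\norm{Pb}^2\norm{\phi}^2\norm{\delta}^2,
\end{equation*}
which is the condition on $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:Barbalat}]
From $V\leq V(0)=1/\gamma$ we get $|\vartheta-\theta^*|\leq1$ and $|\theta-\vartheta|\leq1$, so $|\tilde\theta|\leq2$. Integrating $\dot\vartheta=-\gamma\phi^2\tilde\theta$ gives
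\begin{equation*}
\vartheta(t)-\theta^*\geq1-2\gamma\int_0^\infty\phi^2d\tau\geq\frac12.
\end{equation*}
It follows that $w=\tilde\theta-1/2$ satisfies $\dot w\geq-\beta\N_tw$, with $w(0)=1/2$. So $w\exp(\int_0^t\beta\N_\nu d\nu)$ is non-decreasing, and $w$ stays positive. Hence $|e_y|=|\tilde\theta||\phi|\geq|\phi|/2$.
\end{proof}

\end{document}
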